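# A short correctness proof for approximate minimization of finite interpretations in fuzzy description logics under the Gödel semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen gave an algorithm that reduces a finite fuzzy interpretation to a smallest one preserving its fuzzy concept assertions up to a degree $\gamma\in(0,1]$. It works under the Gödel semantics, for logics ranging from $f\mathcal{ALC}$ without union and universal restriction to $f\mathcal{ALC}_{reg}$ with inverse roles and nominals. These logics have truth constants, but neither the Baaz projection nor the universal role. We give a simpler proof of the full correctness theorem for the same algorithm. Preservation follows from two inequalities between fuzzy relations, both read off a single iteration of the main loop. Minimality follows by replaying the run inside any competing interpretation. The correctness proof is self-contained. We also rederive the time bound for a fixed signature from the known bound for the algorithm's partition subroutine.

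## 1. Introduction

A standard way to compress a finite structure is to replace it with a smallest one that a given logic cannot tell from it. For transition systems and for interpretations in description logics, one discards unreachable elements and merges indistinguishable ones.

In fuzzy description logics (FDLs), reachability and indistinguishability both have degrees, and the two interact. An individual reached only through weak links has to be imitated only to a low degree. Nguyen [1] exploited this to minimize finite fuzzy interpretations under the Gödel semantics, in FDLs without the Baaz projection and the universal role, solving a problem posed in [2]. The present work simplifies the proof that this algorithm is correct.

### 1.1. Motivating example

Consider the logic without inverse roles and nominals, and let $\gamma=1$. Let $\mathcal I$ have domain $\{u,v_1,v_2,v_3\}$, one named individual $a^{\mathcal I}=u$, and the following nonzero degrees.

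| $y$ | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|
| $r^{\mathcal I}(u,y)$ | 0.8 | 0.6 | 0.5 |
| $A^{\mathcal I}(y)$ | 0.7 | 0.9 | 0.3 |

The logical similarity (Section 2.4) of $v_1$ and $v_2$ is $0.7$. That of $v_3$ and either of them is $0.3$, and that of $u$ and any other element is $0$.

Since $v_2$ is reached only to degree $0.6$, the element $v_1$ can stand in for it. The remaining three elements are all needed. Any interpretation with the same concept assertions must contain elements imitating $u$, $v_1$ and $v_3$ to the degrees $1$, $0.8$ and $0.5$. No element can do two of these jobs. For instance, a common imitator of $v_1$ and $v_3$ would force their similarity to be at least $0.5$. Our minimality proof is this argument in general form.

### 1.2. Our contributions

We reprove the main theorem of [1] (Theorem 4.8 there), with all three of its assertions and no added hypothesis. The algorithm, the witnessing bisimulation and the plan of proving minimality by an injection are Nguyen's. The simplifications are as follows.

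- **Preservation.** In [1, Lemma 4.5], the bisimulation is verified by three separate elementwise arguments for roles and a case analysis for nominals. We write it as a product $EH$ of a fuzzy equivalence and a diagonal relation. Given two inequalities describing the output, each role condition then takes one line. Nominals are treated together with concept names.
- **Minimality.** In [1, Lemmas 4.6 and 4.7], three nested families of concepts and a family of intermediate truth values are built on top of the Hennessy–Milner property. Their values are then transferred between three interpretations. We use the Hennessy–Milner property directly and need none of these constructions. Our argument depends neither on preservation nor on the roles of the output.
- **Running time.** An ancestor search in a fixed tree replaces the flattening of blocks by union–find.

The two facts about fuzzy bisimulations that we use are quoted without proof in [1]. We prove them in the appendix, so the correctness proof imports no result. The time bound imports, as in [1], the cost of the subroutine called in the first statement of the algorithm.

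### 1.3. Structure of the work

Section 2 fixes the notation. Section 3 states the algorithm and contains the proof. Section 4 discusses earlier work, and Section 5 concludes. Appendix A proves the two background facts.

## 2. Preliminaries

The definitions are those of [1], in shorter notation.

### 2.1. Fuzzy sets and relations

For $s,t\in[0,1]$, let $s\wedge t=\min\{s,t\}$. Let $s\Rightarrow t$ be $1$ if $s\le t$ and $t$ otherwise, and let $(s\Leftrightarrow t)=(s\Rightarrow t)\wedge(t\Rightarrow s)$. For $d\in[0,1]$,

$$d\le(s\Leftrightarrow t)\quad\text{iff}\quad s\wedge d=t\wedge d, \tag{1}$$

since both sides say that $s=t$ or $s,t\ge d$. We denote this equivalence relation by $s\equiv_d t$.

Fuzzy sets and fuzzy relations are maps into $[0,1]$, ordered pointwise. We put $P^{-1}(y,x)=P(x,y)$ and write composition as a product:

$$(PP')(x,z)=\sup_y\big(P(x,y)\wedge P'(y,z)\big).$$

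This product is associative and monotone, and it distributes over suprema. A *fuzzy equivalence* is a relation $E$ such that $E(x,x)=1$ for all $x$, $E^{-1}=E$ and $EE\le E$. These conditions imply $EE=E$.

### 2.2. Compact fuzzy partitions

Let $E$ be a fuzzy equivalence on a finite set $\Delta$. Its *compact fuzzy partition* [3] is a tree of subsets of $\Delta$, called *blocks*, with root $\Delta$. The *degree* of a block $B$ is the least value of $E$ on $B\times B$. A block of degree $1$ is a leaf. The children of a block of degree $e<1$ are its classes under the relation $E(x,y)>e$. There are at least two of them, and each has degree greater than $e$.

Thus there are fewer than $2|\Delta|$ blocks, and $E(x,y)$ is the degree of the smallest block containing both $x$ and $y$. For $d\in(0,1]$, let $\mathit{block}(x,d)$ be the largest block that contains $x$ and has degree at least $d$. It follows that

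$$\mathit{block}(x,d)=\{y\in\Delta\mid E(x,y)\ge d\}. \tag{2}$$

### 2.3. Fuzzy description logics under the Gödel semantics

Fix finite disjoint sets $\mathit{CN}$, $\mathit{RN}$ and $\mathit{IN}\neq\emptyset$ of concept, role and individual names. Fix also $\Phi\subseteq\{I,O\}$, where $I$ allows inverse roles and $O$ allows nominals.

A *basic concept* is a concept name or, if $O\in\Phi$, a nominal $\{a\}$ with $a\in\mathit{IN}$. A *basic role* is a role name $r$ or, if $I\in\Phi$, its inverse $r^{-1}$. We identify $(r^{-1})^{-1}$ with $r$. The language $\mathcal L_\Phi$ is given by

$$C::=c\mid A\mid C\sqcap C\mid C\sqcup C\mid C\to C\mid\exists R.C\mid\forall R.C,$$

$$R::=r\mid R\sqcup R\mid R\circ R\mid R^*\mid C?\mid R^{-1},$$

where $c\in[0,1]$, $A$ is a basic concept, and $R^{-1}$ requires $I\in\Phi$. The sublanguage $\mathcal L^0_\Phi$ omits $\sqcup$, $\forall$ and all role constructors except inversion.

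A *fuzzy interpretation* $\mathcal I$ has a nonempty domain $\Delta^{\mathcal I}$, and is *finite* if this domain is. It interprets individual names as elements, concept names as fuzzy sets and role names as fuzzy relations. A constant $c$ has value $c$ everywhere, and $\{a\}^{\mathcal I}$ is the indicator function of $a^{\mathcal I}$. The connectives $\sqcap,\sqcup,\to$ act pointwise as $\min,\max,\Rightarrow$, and

$$(\exists R.C)^{\mathcal I}(x)=\sup_y\big(R^{\mathcal I}(x,y)\wedge C^{\mathcal I}(y)\big),\qquad(\forall R.C)^{\mathcal I}(x)=\inf_y\big(R^{\mathcal I}(x,y)\Rightarrow C^{\mathcal I}(y)\big).$$

On roles, $\sqcup$, $\circ$ and ${}^{-1}$ denote maximum, product and inverse. The role $R^*$ denotes $\sup_{k\ge0}(R^{\mathcal I})^k$, and $C?$ denotes the diagonal relation with entries $C^{\mathcal I}(x)$.

### 2.4. Fuzzy bisimulations

Let $\mathcal I$ and $\mathcal J$ be finite fuzzy interpretations. A *fuzzy $\Phi$-bisimulation* between them is a map $Z:\Delta^{\mathcal I}\times\Delta^{\mathcal J}\to[0,1]$ such that, for all basic concepts $A$, all basic roles $R$ and all $x,x'$,

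$$Z(x,x')\le\big(A^{\mathcal I}(x)\Leftrightarrow A^{\mathcal J}(x')\big),\tag{B1}$$

$$Z^{-1}R^{\mathcal I}\le R^{\mathcal J}Z^{-1},\tag{B2}$$

$$ZR^{\mathcal J}\le R^{\mathcal I}Z.\tag{B3}$$

As the domains are finite, (B2) says the following: if $Z(x,x')\ge d$ and $R^{\mathcal I}(x,y)\ge d$, then some $y'$ has $R^{\mathcal J}(x',y')\ge d$ and $Z(y,y')\ge d$. Condition (B3) is its mirror image. The definition therefore agrees with the elementwise one in [1].

The *logical similarity* between $\mathcal I$ and $\mathcal J$ is

$$S_{\mathcal I,\mathcal J}(x,x')=\inf\{C^{\mathcal I}(x)\Leftrightarrow C^{\mathcal J}(x')\mid C\text{ is a concept of }\mathcal L^0_\Phi\}.$$

By (1), it is at least $d$ iff $C^{\mathcal I}(x)\equiv_dC^{\mathcal J}(x')$ for all these $C$. The next theorem consists of the invariance and Hennessy–Milner properties from [4]. It is proved in Appendix A.

**Theorem 2.1.** *Let $\mathcal I$ and $\mathcal J$ be finite fuzzy interpretations.*

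*(i) Every fuzzy $\Phi$-bisimulation between them satisfies (B1) with any concept of $\mathcal L_\Phi$ in place of $A$.*

*(ii) $S_{\mathcal I,\mathcal J}$ is a fuzzy $\Phi$-bisimulation between them, and hence, by (i), the greatest one.*

In particular, the greatest fuzzy $\Phi$-bisimulation between $\mathcal I$ and itself is $E=S_{\mathcal I,\mathcal I}$. It is a fuzzy equivalence, because each $\equiv_d$ is an equivalence relation. Together with (B2), this gives

$$EE=E\qquad\text{and}\qquad ER^{\mathcal I}\le R^{\mathcal I}E\ \text{ for every basic role }R.\tag{3}$$

## 3. Minimizing fuzzy interpretations

Fix a finite fuzzy interpretation $\mathcal I$ with domain $\Delta$, a degree $\gamma\in(0,1]$, and $E=S_{\mathcal I,\mathcal I}$.

Algorithm 1 is Algorithm 2 of [1], with the code common to its two phases collected in one function. It builds an interpretation $\mathcal I'$ with domain $\Delta'\subseteq\Delta$, using a max-priority queue $Q$. Ties may be broken arbitrarily. Role degrees of $\mathcal I'$ are $0$ until they are set. When $R=r^{-1}$, the entry $R^{\mathcal I'}(x,y')$ means $r^{\mathcal I'}(y',x)$.

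**Algorithm 1** (Nguyen [1]).

```
 1  compute the compact fuzzy partition of E
 2  B.repr := null for every block B;  Δ' := ∅;  Q := ∅
 3  for each a ∈ IN:  a^I' := Represent(a^I, γ)
 4  D := {γ} ∪ {r^I(x,y) | r ∈ RN, x,y ∈ Δ, 0 < r^I(x,y) < γ}
 5  for each d ∈ D in decreasing order:
 6      while Q contains a triple of priority ≥ d:
 7          extract a top triple <x,R,y>;  y' := Represent(y, d)
 8          if R^I'(x,y') = 0 then R^I'(x,y') := d
 9  return I'

    function Represent(y, d):
10      B := block(y, d)
11      if B.repr = null:
12          add y to Δ';  A^I'(y) := A^I(y) for all A ∈ CN
13          climb from B to the root, setting repr := y in each block,
                but stop at the first block whose repr is not null
14          insert into Q each <y,R,z> with R basic and R^I(y,z) > 0,
                with priority R^I(y,z)
15      return B.repr
```

Call the second argument of Represent the *level* of the call. Levels belong to $D$, start at $\gamma$ and never increase. For $v\in\Delta'$, let $h(v)$ be the level at which $v$ is first added, and put $h(v)=0$ for $v\notin\Delta'$. Let $H$ be the diagonal relation on $\Delta$ with entries $h(v)$. Define

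$$Z=EH,\qquad\text{that is,}\qquad Z(x,v)=E(x,v)\wedge h(v).$$

Then $Z^{-1}=HE$. We identify relations on $\Delta\times\Delta'$ or $\Delta'\times\Delta'$ with their extensions by zeros to $\Delta\times\Delta$. This does not affect (B2) or (B3).

**Example 3.1.** For the input of Section 1.1, the algorithm adds $u$ at level $1$ and $v_1$ at level $0.8$. At level $0.6$, the block $\{v_1,v_2\}$ already has the representative $v_1$, so $v_2$ is not added. At level $0.5$ it adds $v_3$. The output has $r^{\mathcal I'}(u,v_1)=0.8$ and $r^{\mathcal I'}(u,v_3)=0.5$. $\square$

The first lemma contains all that we need to know about the tree and the queue.

**Lemma 3.2.**

*(a) If a call at level $d$ adds $v$, then $E(u,v)<d$ for every $u$ already in $\Delta'$. In particular, no element is added twice, no triple is inserted twice, and the algorithm terminates.*

*(b) A call $\mathrm{Represent}(y,d)$ returns an element $y'\in\Delta'$ with $Z(y,y')\ge d$.*

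*(c) If $x\in\Delta'$, $R$ is a basic role and $R^{\mathcal I}(x,y)>0$, then $\langle x,R,y\rangle$ is extracted at level $h(x)\wedge R^{\mathcal I}(x,y)$.*

*Proof.* (a) Statement 13 keeps the set of blocks with a representative closed under taking ancestors. Since $\mathit{block}(u,h(u))$ is in this set and $d\le h(u)$, so is $\mathit{block}(u,d)$. If $E(u,v)\ge d$, then this block equals $\mathit{block}(v,d)$ by (2), and the call does not add $v$.

(b) A representative belongs to its block, so $E(y,y')\ge d$ by (2). It was added to $\Delta'$ by this call or an earlier one, so $h(y')\ge d$.

(c) Put $d=h(x)\wedge R^{\mathcal I}(x,y)$. Either $d=h(x)$ or $0<d=R^{\mathcal I}(x,y)<\gamma$, so $d\in D$. The triple enters $Q$ at level $h(x)$ with priority $R^{\mathcal I}(x,y)$, so it cannot leave at a level above $d$. It enters before the while loop for $d$ ends, and that loop cannot end while it remains in $Q$. $\square$

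The next lemma yields preservation.

**Lemma 3.3.** *$Z$ is a fuzzy $\Phi$-bisimulation between $\mathcal I$ and $\mathcal I'$, and $Z(a^{\mathcal I},a^{\mathcal I'})=\gamma$ for all $a\in\mathit{IN}$.*

*Proof.* The equality follows from Lemma 3.2(b) and $h\le\gamma$. It gives $E(a^{\mathcal I},a^{\mathcal I'})>0$. If $O\in\Phi$, then (B1) for $E$ and $\{a\}$ forces $a^{\mathcal I'}=a^{\mathcal I}$. Hence $A^{\mathcal I'}$ is the restriction of $A^{\mathcal I}$ for every basic concept $A$, and $Z\le E$ inherits (B1) from $E$.

For a basic role $R$, abbreviate $R^{\mathcal I}$ to $R$ and $R^{\mathcal I'}$ to $R'$. We claim that, for all basic roles,

$$HR\le R'Z^{-1}\qquad\text{and}\qquad R'\le RZ.\tag{4}$$

Consider the iteration that extracts $\langle x,R,y\rangle$, with its values $d$ and $y'$. By Lemma 3.2, $d=(HR)(x,y)$ and $Z(y,y')\ge d$.

After this iteration $R'(x,y')\ge d$, because levels never increase and nonzero entries are never overwritten. Thus $(HR)(x,y)\le(R'Z^{-1})(x,y)$. Every nonzero entry of $HR$ has such an iteration, which proves the first inequality.

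If the iteration sets $R'(x,y')$ to $d$, then this entry obeys the second inequality, as $d\le R(x,y)\wedge Z(y,y')$. When $I\in\Phi$, the same assignment sets the entry $(y',x)$ of the inverse role. That entry obeys it too, since by (3)

$$d\le E(y',y)\wedge R^{-1}(y,x)\wedge h(x)\le(ER^{-1}H)(y',x)\le(R^{-1}Z)(y',x).$$

All nonzero entries arise in these ways, so (4) holds.

Conditions (B2) and (B3) now follow from (3) and (4):

$$Z^{-1}R=HER\le HRE\le R'HEE=R'Z^{-1},$$

$$ZR'\le ERZ\le REZ=RZ.\qquad\square$$

For minimality, we replay the run of the algorithm inside a competitor.

**Lemma 3.4.** *Let $\mathcal J$ be a fuzzy interpretation with $C^{\mathcal I}(a^{\mathcal I})\equiv_\gamma C^{\mathcal J}(a^{\mathcal J})$ for all concepts $C$ of $\mathcal L^0_\Phi$ and all $a\in\mathit{IN}$. Then $|\Delta^{\mathcal J}|\ge|\Delta'|$.*

*Proof.* We may assume that $\mathcal J$ is finite. Let $S=S_{\mathcal I,\mathcal J}$. Following the order in which elements are added, we define $f:\Delta'\to\Delta^{\mathcal J}$ such that

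$$S(v,f(v))\ge h(v).$$

If $v=a^{\mathcal I}$ is added by statement 3, take $f(v)=a^{\mathcal J}$. Otherwise $v$ is added on extracting some $\langle x,R,v\rangle$, where $x$ was added earlier. By Lemma 3.2(c),

$$h(v)=h(x)\wedge R^{\mathcal I}(x,v)\le S(x,f(x))\wedge R^{\mathcal I}(x,v).$$

Condition (B2) for $S$, which holds by Theorem 2.1(ii), then supplies $f(v)$.

Suppose that $f(u)=f(v)$, with $u$ added before $v$, and put $d=h(v)\le h(u)$. Then

$$C^{\mathcal I}(u)\equiv_dC^{\mathcal J}(f(v))\equiv_dC^{\mathcal I}(v)$$

for every concept $C$ of $\mathcal L^0_\Phi$. So $E(u,v)\ge d$, contrary to Lemma 3.2(a). Hence $f$ is injective. $\square$

We arrive at the main theorem of [1].

**Theorem 3.5.** *Given a finite fuzzy interpretation $\mathcal I$, a set $\Phi\subseteq\{I,O\}$ and $\gamma\in(0,1]$, Algorithm 1 returns a finite fuzzy interpretation $\mathcal I'$ with the following properties under the Gödel semantics.*

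*(a) $\gamma\le\big(C^{\mathcal I}(a^{\mathcal I})\Leftrightarrow C^{\mathcal I'}(a^{\mathcal I'})\big)$ for all concepts $C$ of $\mathcal L_\Phi$ and all $a\in\mathit{IN}$.*

*(b) If a fuzzy interpretation $\mathcal J$ has $\gamma\le\big(C^{\mathcal I}(a^{\mathcal I})\Leftrightarrow C^{\mathcal J}(a^{\mathcal J})\big)$ for all concepts $C$ of $\mathcal L^0_\Phi$ and all $a\in\mathit{IN}$, then $|\Delta^{\mathcal J}|\ge|\Delta^{\mathcal I'}|$.*

*(c) Some fuzzy $\Phi$-bisimulation $Z$ between $\mathcal I$ and $\mathcal I'$ has $Z(a^{\mathcal I},a^{\mathcal I'})=\gamma$ for all $a\in\mathit{IN}$.*

*Proof.* Lemma 3.3 gives (c), which implies (a) by Theorem 2.1(i). Lemma 3.4 gives (b). $\square$

Thus, for every language between $\mathcal L^0_\Phi$ and $\mathcal L_\Phi$, the output is a smallest interpretation that preserves the concept assertions of that language up to degree $\gamma$.

The consequence for ABoxes drawn in [1] also follows directly. A *fuzzy ABox* is a finite set of assertions $C(a)\bowtie c$, $R(a,b)\bowtie c$, $a\doteq b$ and $a\not\doteq b$, where $\bowtie$ is one of $<,\le,>,\ge$ and $c\in[0,1]$.

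**Corollary 3.6.** *If $O\in\Phi$ and $\gamma=1$, then $\mathcal I'$ is a smallest interpretation that satisfies the same fuzzy ABoxes in $\mathcal L_\Phi$ as $\mathcal I$.*

*Proof.* The degree of $R(a,b)$ is that of $(\exists R.\{b\})(a)$, and $a\doteq b$ holds iff $\{b\}(a)$ has degree $1$. So two interpretations satisfy the same ABoxes iff they give the same degree to every $C(a)$. Apply Theorem 3.5. $\square$

We turn to the running time. Let $n=|\Delta|$, let $m$ be the number of triples $\langle x,r,y\rangle$ with $r\in\mathit{RN}$ and $r^{\mathcal I}(x,y)>0$, and let $l$ be the number of distinct degrees of these triples plus $2$.

**Remark 3.7.** Statement 1 calls the algorithm of [3]. Its input is a finite fuzzy labeled graph over fixed label sets, with $n$ vertices, $O(m)$ nonzero edges and at most $l$ edge degrees. It returns the compact fuzzy partition of the greatest fuzzy auto-bisimulation in time $O((m\log l+n)\log n)$. We take basic concepts as vertex labels and basic roles as edge labels. The bisimulation conditions of [3] are then (B1)–(B3), and there are at most $2m$ edges. $\square$

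**Theorem 3.8** (cf. [1, Theorem 4.12]). *If $\mathit{CN}$, $\mathit{RN}$ and $\mathit{IN}$ have constant size, then Algorithm 1 has an implementation running in time $O((m\log l+n)\log n)$.*

*Proof.* Remark 3.7 covers statement 1. In time $O(n\log n)$, store the leaf of each element and the $2^i$-th ancestors of each block. Degrees are monotone along each branch, so these pointers locate $\mathit{block}(y,d)$ in time $O(\log n)$.

At most $2m$ triples pass through $Q$, and each block receives a representative at most once. Keep $Q$ in a heap and the nonzero role entries of $\mathcal I'$ in a balanced search tree. Since $m=O(n^2)$, each operation on them costs $O(\log n)$, and sorting $D$ costs $O(m\log n)$. Everything after statement 1 therefore takes $O((m+n)\log n)$ time. $\square$

## 4. Related work

The closest work is [1], which contains the only earlier proof of Theorem 3.5 that we know. Our relation $Z$ is the one defined in the proof of its Lemma 4.5. Our levels $h(v)$ are the numbers $d_v$ in the proof of its Lemma 4.7. The facts in our Lemma 3.2 are used in those proofs in similar forms.

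Quotient constructions give minimal interpretations in the crisp case [5]. For fuzzy concept assertions, they do so in the presence of the universal role [2] or the Baaz projection [6], with unreachable elements removed where appropriate. Bounding the size of a competitor by following paths through a bisimulation is a classical idea in such minimization results. Lemma 3.4 is a graded form of it.

Nguyen later studied minimization over residuated lattices [7]. The algorithm given there for local assertions without the universal role assumes that $s\otimes t<s$ whenever $s>0$ and $t<1$, where $\otimes$ is the multiplication of the lattice. This excludes the Gödel semantics, so that result does not cover Theorem 3.5.

Defining fuzzy bisimulations by relational inequalities follows Ćirić et al. [8] and Fan [9]. Calculations with an invariant fuzzy equivalence, as in (3), are standard in the state reduction of fuzzy automata [10]. Theorem 2.1 is due to Fan [9] for Gödel modal logics and to Nguyen et al. [4] for FDLs. The proof of its second part is the usual argument of Hennessy and Milner [11]. The ancestor pointers in Theorem 3.8 are a standard device; see [12].

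## 5. Discussion and conclusions

The correctness of Nguyen's algorithm rests on one number for each retained element, the level at which it is added. Every edge leaving a retained element is redirected to a representative that is similar enough at the edge's level. This is the content of (4), and it gives preservation. Every retained element must be imitated at its own level in any competitor, and no two can share an imitator. This gives minimality.

The two halves are independent, and the first uses the roles of the output only through (4). Consequently, any other interpretation of the role names on $\Delta'$ that satisfies (4) for all basic roles also has the properties in Theorem 3.5. The proof relies on conjunction being the minimum, and we make no claim about other t-norms.

## Appendix A. Proof of Theorem 2.1

**(i)** Inversion commutes with $\sqcup$ and ${}^*$, reverses $\circ$ and fixes tests. We may therefore assume that it is applied only to role names. Let $Z$ be a fuzzy $\Phi$-bisimulation. We prove (B1) for all concepts, and (B2) and (B3) for all roles, by simultaneous induction. Constants, basic concepts and basic roles are immediate.

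Conditions (B2) and (B3) hold for the identity relations and are preserved by products and suprema. This covers the role constructors $\sqcup$, $\circ$ and ${}^*$. For $C?$, they say together that $Z(x,x')\wedge C^{\mathcal I}(x)=Z(x,x')\wedge C^{\mathcal J}(x')$. By (1), this is (B1) for $C$.

The relation $\equiv_d$ is compatible with $\min$ and $\max$. It is also compatible with $\Rightarrow$, because

$$(s\Rightarrow t)\wedge d=\big((s\wedge d)\Rightarrow(t\wedge d)\big)\wedge d.$$

This covers $\sqcap$, $\sqcup$ and $\to$.

For the quantifiers, let $d=Z(x,x')$, $y\in\Delta^{\mathcal I}$ and $e=d\wedge R^{\mathcal I}(x,y)$. By (B2) for $R$ and (B1) for $C$, some $y'$ has $R^{\mathcal J}(x',y')\ge e$ and $C^{\mathcal I}(y)\equiv_eC^{\mathcal J}(y')$. Hence

$$e\wedge C^{\mathcal I}(y)=e\wedge C^{\mathcal J}(y')\le(\exists R.C)^{\mathcal J}(x'),$$

$$e\wedge(\forall R.C)^{\mathcal J}(x')\le e\wedge C^{\mathcal J}(y')\le C^{\mathcal I}(y).$$

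Since $y$ is arbitrary, and $p\wedge s\le t$ iff $p\le(s\Rightarrow t)$, we obtain

$$d\wedge(\exists R.C)^{\mathcal I}(x)\le(\exists R.C)^{\mathcal J}(x'),\qquad d\wedge(\forall R.C)^{\mathcal J}(x')\le(\forall R.C)^{\mathcal I}(x).$$

Using (B3) instead gives the same inequalities with $(\mathcal I,x)$ and $(\mathcal J,x')$ exchanged. By (1), condition (B1) holds for $\exists R.C$ and $\forall R.C$.

**(ii)** Let $S=S_{\mathcal I,\mathcal J}$. Condition (B1) holds because basic concepts belong to $\mathcal L^0_\Phi$.

For (B2), let $R$ be a basic role, and suppose that $S(x,x')\ge d$ and $R^{\mathcal I}(x,y)\ge d$. For each $z\in\Delta^{\mathcal J}$ with $S(y,z)<d$, choose a concept $C_z$ of $\mathcal L^0_\Phi$ such that $(c_z\Leftrightarrow C_z^{\mathcal J}(z))<d$, where $c_z=C_z^{\mathcal I}(y)$. Let $C$ be the conjunction of the finitely many concepts

$$(c_z\to C_z)\sqcap(C_z\to c_z),$$

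or $1$ if there are none. Then $C^{\mathcal I}(y)=1$, while $C^{\mathcal J}(z)<d$ for each such $z$.

Now $(\exists R.C)^{\mathcal I}(x)\ge d$, so $S(x,x')\ge d$ gives $(\exists R.C)^{\mathcal J}(x')\ge d$. Thus some $y'$ has $R^{\mathcal J}(x',y')\ge d$ and $C^{\mathcal J}(y')\ge d$. The last inequality forces $S(y,y')\ge d$. This proves (B2), and (B3) follows by exchanging $\mathcal I$ and $\mathcal J$. $\square$
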